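# A Short Proof of the Good Behaviour of Extremely Randomized Trees in Random Forest-Distance Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forests of Extremely Randomized Trees (ERT) provide a cheap way of measuring the distance between objects without using labels. Bicego and Cicalese explained their effectiveness through two tail bounds: under a proper representation, objects that are close in the true distance are very likely to be close in the Shi and RatioRF distances. We derive both bounds from one short argument. The tests met by the two objects are recorded in a table of bits. The Shi distance is then a count of rows, and the RatioRF distance is bounded by a count of ones. This eliminates the decomposition, the auxiliary distances and the union bound of the original RatioRF proof, and it doubles the exponent of the resulting bound. The proof is self-contained and uses no tool beyond Markov's inequality. As a separate complement, we show that the factor 2 in the RatioRF approximation can be removed.

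**Keywords:** Random Forest-distances · Extremely Randomized Trees · Chernoff bound

## 1 Introduction

A Random Forest (RF) [4] can be used to compare objects as well as to classify them: two objects are regarded as similar when the trees tend to treat them alike. The Shi distance [4,11] checks only whether they arrive at the same leaf. The RatioRF distance [2] takes into account every test that either of them meets on the way. A convenient source of trees for both distances is the Extremely Randomized Tree (ERT) [5], whose tests are drawn at random.

Much of the related theory concerns the probability that two points share a leaf, which was studied as a kernel by Breiman [3] and Scornet [10]. Bicego and Cicalese [1] asked instead how RF-distances relate to an underlying true distance. They showed that, if the representation keeps close objects close on most features, then the probability of a large RF-distance between close objects decays exponentially with the number of trees. Their proofs are the only ones of these results that we know.

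In [1] the two distances are treated separately, and RatioRF takes most of the work, because it is an average of ratios with random denominators. It is first bounded by a sum of two auxiliary one-sided distances. A Chernoff bound is applied to each of these, and the two estimates are joined by a union bound.

Here we show that this decomposition is unnecessary. In a tree of depth $h$, two objects together meet at least $h$ and at most $2h$ tests. The first fact disposes of the denominator. The second lets us write the tests of $M$ trees in an $M\times 2h$ table, from which both theorems can be read. For the Shi distance the computation is essentially that of [1]. For RatioRF a single count replaces the original argument and gives a stronger bound. The estimate for one test comes from [1], and the probabilistic ingredients, namely deferred decisions and the Chernoff method, are standard [9]. All three are proved below.

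Section 2 fixes the model and the notation, and Sect. 3 contains the theorems with their complete proof. Section 4 examines the quantitative consequences, and Sect. 5 discusses the assumptions. The main proof does not depend on these last two sections.

## 2 Background

An object $x$ is represented by a vector $(x_f)_{f\in F}\in[0,1]^F$, where $F$ is a finite set of features. Each internal node of a binary decision tree holds a test $(f,\nu)$, which sends $x$ to the left child if $x_f<\nu$ and to the right child otherwise. A test *separates* $x$ and $y$ if it gives them different answers. This notion applies whether or not both objects reach the node.

We work in the idealized ERT model that underlies the computations of [1]. An *ERT forest* consists of $M\ge1$ trees, with all leaves at depth $h\ge 1$. At every internal node the feature is uniform on $F$ and the threshold is uniform on the whole of $[0,1]$, all choices being independent. In [1], the use of the whole interval is motivated by supposing that no feature recurs along a path. Our proof needs only one property of the random choices, stated in Sect. 3.1, and it is indifferent to whether features recur. We return to this point in Sect. 5.

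### 2.1 RF-Distances

Fix two objects $x$ and $y$, and let $\ell_t(x)$ be the leaf reached by $x$ in tree $t$. Let $N_t$ be the number of internal nodes of tree $t$ that lie on the path of $x$ or on the path of $y$, so that
$$h\le N_t\le 2h. \tag{1}$$
Let $D_t$ be the number of these nodes whose test separates $x$ and $y$. In the form used in [1], the two distances are
$$d_{Shi}(x,y)=\frac{|\{t:\ell_t(x)\ne\ell_t(y)\}|}{M},\qquad d_{RRF}(x,y)=\frac1M\sum_{t=1}^M\frac{D_t}{N_t}. \tag{2}$$

## 3 Main Result

Let $d^*$ denote the true distance. The aim is to bound the probability that a distance in (2) is large although $d^*(x,y)\le\epsilon$.

### 3.1 Step 1: The Representation

The link between $d^*$ and the features is the following form of the Compactness Hypothesis.

**Definition 1 ([1]).** *A representation is $(\theta,\epsilon)$-proper if, whenever $d^*(x,y)\le\epsilon$, at least $(1-\theta)|F|$ features $f$ satisfy $|x_f-y_f|\le\epsilon$.*

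Throughout, $\theta\in[0,1]$ and $\epsilon\in(0,1]$. (For $\epsilon=0$, the conditions of the theorems force $\theta=0$, and the events to be bounded are certain.) Put
$$p=1-(1-\theta)(1-\epsilon),\qquad q=1-(1-p)^h .$$
Both numbers are positive.

Let the representation be $(\theta,\epsilon)$-proper, and let $d^*(x,y)\le\epsilon$. A test on feature $f$ separates $x$ and $y$ when its threshold falls between $x_f$ and $y_f$, which has probability $|x_f-y_f|$. A random test therefore gives them the same answer with probability at least $(1-\theta)(1-\epsilon)=1-p$.

Now suppose that we inspect nodes one at a time, each after its parent and none twice, choosing the next node from the tests already seen. This choice involves only the tests at other nodes, which are independent of the test at the chosen node. Hence:

> **(★)** Given all the tests inspected so far, the next one separates $x$ and $y$ with probability at most $p$.

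The proofs in this section use nothing else about the distribution of the tests.

### 3.2 Step 2: The Bounds

In both theorems the representation is $(\theta,\epsilon)$-proper, the objects satisfy $d^*(x,y)\le\epsilon$, and the distances come from an ERT forest of $M$ trees of depth $h$. More generally, the forest may have any distribution of tests that satisfies (★).

**Theorem 1 (Shi distance).** *If $\delta\in(0,1]$ and $\delta_\epsilon\ge0$ satisfy $(1+\delta_\epsilon)\epsilon\ge(1+\delta)q$, then*
$$\Pr\big(d_{Shi}(x,y)\ge(1+\delta_\epsilon)\epsilon\big)<\exp\left(-\frac{Mq\delta^2}{3}\right). \tag{3}$$

**Theorem 2 (RatioRF distance).** *If $\delta\in(0,1]$ and $\delta_\epsilon\ge0$ satisfy $(1+\delta_\epsilon)\epsilon\ge(1+\delta)p$, then*
$$\Pr\big(d_{RRF}(x,y)\ge2(1+\delta_\epsilon)\epsilon\big)<\exp\left(-\frac{2Mhp\delta^2}{3}\right). \tag{4}$$

The first statement is Theorem 1 of [1]. The second implies Theorem 2 of [1], which has the larger right-hand side $2\exp(-Mhp\delta^2/3)$.

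### 3.3 The Proofs

We use the Chernoff bound in a known form that does not require independence (cf. [8, Corollary 6]). For completeness we include its proof.

**Lemma 1.** *Let $\mu>0$ and $\delta\in(0,1]$. If a random variable $V$ satisfies $E[(1+\delta)^V]\le e^{\delta\mu}$, then*
$$\Pr\big(V\ge(1+\delta)\mu\big)<e^{-\mu\delta^2/3}.$$
*The hypothesis holds with $\mu=na$ when $V$ is a sum of $n$ bits, each equal to 1 with probability at most $a$ given the preceding ones.*

*Proof.* Markov's inequality for $(1+\delta)^V$ bounds the probability by $e^{-\mu c}$, where
$$c=(1+\delta)\ln(1+\delta)-\delta=\int_0^\delta\ln(1+u)\,du\ \ge\ \frac{\ln 2}{2}\,\delta^2>\frac{\delta^2}{3}.$$
Here we used $\ln(1+u)\ge u\ln2$ on $[0,1]$, which holds by concavity. For a sum of bits, conditioning on one bit at a time gives $E[(1+\delta)^V]\le(1+\delta a)^n\le e^{\delta na}$. ∎

*Proof (Theorems 1 and 2).* Fill an $M\times2h$ table row by row. For row $t$, go down the path of $x$ in tree $t$, and then down the part of the path of $y$ not yet visited. Write 1 for each test that separates $x$ and $y$, and 0 for each test that does not. Complete the row with zeros, as (1) allows. The tests already seen determine the next node, or show that only padding remains. So, by (★), each entry is 1 with probability at most $p$ given the preceding entries.

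*Shi: count rows.* The objects share a leaf exactly when no test on the path of $x$ separates them, that is, when the row begins with $h$ zeros. Given the preceding rows, this fails with probability at most $1-(1-p)^h=q$. The event in (3) requires at least $(1+\delta)Mq$ failures. Lemma 1 with $n=M$ and $a=q$ gives (3).

*RatioRF: count ones.* Since $N_t\ge h$, the number of ones in the table is
$$\sum_{t=1}^M D_t\ \ge\ Mh\,d_{RRF}(x,y).$$
The event in (4) therefore requires at least $(1+\delta)\,2Mhp$ ones. Lemma 1 with $n=2Mh$ and $a=p$ gives (4). ∎

## 4 Understanding the Bounds

The Shi bound is unchanged. Note that it contains the Chernoff bound for binomial variables: with one feature, $h=1$, $\theta=0$ and $|x_1-y_1|=\epsilon$, the variable $Md_{Shi}(x,y)$ is binomial with parameters $M$ and $\epsilon$. Every proof of Theorem 1 must thus establish or quote that case of Lemma 1. The rest of this section concerns RatioRF.

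### 4.1 The Number of Trees $M$

By (4), the failure probability is below a prescribed $P^*\in(0,1)$ as soon as
$$M\ge\frac{3\ln(1/P^*)}{2hp\delta^2}.$$
The corresponding requirement in [1] is $M\ge3\ln(2/P^*)/(hp\delta^2)$. The new threshold is always less than half of the old one, and about 41% of it for $P^*=0.05$.

### 4.2 The Approximation

The factor 2 inside the probability in (4) comes from the gap between the two sides of (1). With a little more work it can be removed while keeping the exponent of [1]. Here we use the independence of the tests, and not just (★). The argument combines Wald's exponential identity [12] with Chebyshev's association inequality [6], which says that a nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance.

**Proposition 1.** *For an ERT forest as defined in Sect. 2, under the hypotheses of Theorem 2,*
$$\Pr\big(d_{RRF}(x,y)\ge(1+\delta_\epsilon)\epsilon\big)<\exp\left(-\frac{Mhp\delta^2}{3}\right).$$

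*Proof.* Each inspected test separates $x$ and $y$ with conditional probability exactly $s=\frac1{|F|}\sum_f|x_f-y_f|\le p$. Consider one tree, omit the index $t$, and set
$$z=1+\delta,\qquad g=1+\delta s,\qquad W=z^Dg^{-N},\qquad \alpha=h/N\le1 .$$
Each of the at most $2h$ inspected tests contributes to $W$ a factor of conditional mean 1. Hence $E[W]=1$.

Let $\tau$ be the position of the first separating test on the path of $x$, with $\tau=h+1$ if there is none.

- If $\tau=j\le h$, then $N=2h-j$ and $2(h-j)$ tests remain to be inspected, so $E[W\mid\tau]=zg^{-j}$.
- If $\tau=h+1$, then $N=h$ and $W=g^{-h}$.

Thus $\alpha$ is a nondecreasing function of $\tau$, and $E[W\mid\tau]$ is a nonincreasing one. Their covariance, which equals $E[\alpha(W-1)]$, is at most 0. By concavity, $W^\alpha\le1+\alpha(W-1)$, and so $E[W^\alpha]\le1$. This says that
$$E\big[z^{hD/N}\big]\le g^h\le e^{\delta hp}.$$
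The trees are independent, so Lemma 1 applies to $V=Mh\,d_{RRF}(x,y)$ with $\mu=Mhp$. ∎

## 5 Discussion and Final Remarks

Both theorems of [1] follow from the depth of the trees and from property (★). We close by examining these two assumptions.

**Distinct features.** Property (★) is the estimate that [1] applies at each node and multiplies along a path. It also holds when features are forbidden to recur, provided that at each node at least a fraction $1-\theta$ of the available features satisfy $|x_f-y_f|\le\epsilon$. Suppose instead that each node simply draws its feature uniformly from those not used by its ancestors, with $|F|\ge h$ and the rest of the model unchanged. Then (★) may fail, and the two theorems behave differently.

Theorem 1 is false under this reading. Take $|F|=20$, $\theta=1/20$, $\epsilon=10^{-3}$ and $h=8$. Let $x$ and $y$ agree on 19 features and take the values 0 and 1 on the remaining one. Each tree sends them to different leaves with probability $8/20=0.4$, whereas $q<0.342$. Choose $\delta=0.1$ and $(1+\delta_\epsilon)\epsilon=1.1\,q<0.38$. As $M\to\infty$, the left side of (3) tends to 1 and the right side tends to 0.

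Theorem 2, with the constants of [1], remains true. We use Maclaurin's inequality [6]: for nonnegative numbers, the average product over all $h$-element subsets is at most the $h$-th power of their mean. Let $D^x$ and $D^y$ count the separating tests on the paths of $x$ and $y$ in one tree, and put $z=1+\delta$. The features on the path of $x$ form a uniform $h$-subset of $F$, and their thresholds are independent and uniform. Maclaurin's inequality for the numbers $1+\delta|x_f-y_f|$ gives $E[z^{D^x}]\le(1+\delta p)^h$, and the same holds for $D^y$. Since $hD/N\le D^x+D^y$, convexity yields
$$E\big[z^{hD/(2N)}\big]\le\tfrac12E\big[z^{D^x}\big]+\tfrac12E\big[z^{D^y}\big]\le e^{\delta hp}.$$
By the independence of the trees, Lemma 1 applies to $V=Mh\,d_{RRF}(x,y)/2$ with $\mu=Mhp$. It bounds the probability in (4) by $\exp(-Mhp\delta^2/3)$. The ideas of comparing sampling with and without replacement, and of averaging dependent variables by convexity, go back to Hoeffding [7].

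**Leaves of smaller depth.** Pruning a tree only merges leaves, so Theorem 1 continues to hold for pruned trees, in which $h$ is just an upper bound on the depth. For Theorem 2, our proof and that of [1] both take the paths to have length $h$. Although a remark in [1, Sect. 3.2] suggests otherwise, an upper bound does not suffice here. Trees of depth 1 satisfy every such upper bound, and they give $d_{RRF}(x,y)=1$ with probability $s^M$, where $s$ is as in Sect. 4.2. This probability is positive whenever the two vectors differ, while the right side of (4), like its counterpart in [1], tends to 0 as $h\to\infty$.

Finally, like the theorems of [1], the results above concern thresholds drawn from the whole of $[0,1]$. They make no claim about thresholds drawn from the range of the training objects that reach a node.

## References

1. Bicego, M., Cicalese, F.: On the good behaviour of Extremely Randomized Trees in Random Forest-distance computation. In: ECML PKDD 2023, LNAI 14172, pp. 645–660. Springer (2023)
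2. Bicego, M., Cicalese, F., Mensi, A.: RatioRF: a novel measure for random forest clustering based on the Tversky's ratio model. IEEE Trans. Knowl. Data Eng. **35**(1), 830–841 (2023)
3. Breiman, L.: Some infinity theory for predictor ensembles. Technical Report 577, Statistics Department, University of California, Berkeley (2000)
4. Breiman, L.: Random forests. Mach. Learn. **45**, 5–32 (2001)
5. Geurts, P., Ernst, D., Wehenkel, L.: Extremely randomized trees. Mach. Learn. **63**(1), 3–42 (2006)
6. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**(301), 13–30 (1963)
8. Kuszmaul, W., Qi, Q.: The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077 (2021)
9. Mitzenmacher, M., Upfal, E.: Probability and Computing: Randomized Algorithms and Probabilistic Analysis. Cambridge University Press (2005)
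10. Scornet, E.: Random forests and kernel methods. IEEE Trans. Inf. Theory **62**(3), 1485–1500 (2016)
11. Shi, T., Horvath, S.: Unsupervised learning with random forest predictors. J. Comput. Graph. Stat. **15**(1), 118–138 (2006)
12. Wald, A.: On cumulative sums of random variables. Ann. Math. Stat. **15**(3), 283–296 (1944)
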